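# The Acceleration Exponent of Rapidly Adapting Moment Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapidly adapting moment estimation (RAME) modifies the heavy-ball method by stepping along $\mathrm{sign}(\boldsymbol m)|\boldsymbol m|^{1-q}$ instead of the first moment $\boldsymbol m$. We ask how much of Polyak's $\sqrt\kappa$ acceleration on quadratics survives this change. For every $0<q<1$, in any fixed dimension $d\ge3$ and at any fixed, sufficiently small relative accuracy, the best constant parameters need $\Theta(\kappa^{(3-q)/(4-2q)})$ iterations. RAME therefore accelerates, but only partly, and its exponent jumps from $1/2$ to above $3/4$ as soon as $q>0$. The cause is a resonance between the iteration index and the sign changes of the first moment. We determine the resulting error floor up to constants. We also show that a positive stabilizing constant in the denominator does not restore Polyak's global rate.

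## I. Introduction

On a quadratic with condition number $\kappa$, the heavy-ball (HB) method reduces the loss by a fixed factor in $O(\sqrt\kappa)$ iterations, against order $\kappa$ for gradient descent [2], [6]. Zhang, Niwa and Kleijn [1] proposed passing the first moment of HB through a coordinatewise nonlinearity. With constant parameters and $\boldsymbol m_0=0$, their method RAME reads
$$
\boldsymbol m_{t+1}=\beta\boldsymbol m_t+\alpha\nabla f(\boldsymbol x_t),\qquad
\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\,h_\xi(\boldsymbol m_{t+1}),\qquad
h_\xi(y)=\frac{y}{|y|^q+\xi}.\tag{1}
$$
Their experiments and their dynamic-system interpretation use $\xi=0$. Their convergence theorem needs $\xi>0$ and a small $\beta$, so it leaves open whether momentum still accelerates.

The update with $\xi=0$ is an instance of Hamiltonian descent [7]. The linear rates of that theory require a kinetic energy matched to the growth of $f$, which fails here for quadratics. The same update was recently used to train large Transformers under the name PowerStep, with a stationarity guarantee [8]. For the related sign and Muon updates, constant steps are known to leave an error floor on quadratics [9].

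For HB itself, cycles prevent acceleration on general smooth strongly convex functions [3]–[5]. The work closest to ours is that of Orvieto [6]. He shows that HB halves the loss in $O(\kappa^{3/4})$ iterations when the Hessian is Lipschitz and the initial loss is bounded. His proof uses a Verlet energy whose increment is the error of the trapezoidal rule.

In this work we show that the acceleration exponent of RAME on quadratics is exactly
$$
\nu=\frac{3-q}{4-2q}\in\Big(\frac34,1\Big).
$$
We know of no earlier bound for this update that is sublinear in $\kappa$ on general quadratics, and of no earlier lower bound separating it from HB on that class.

The upper bound starts from an energy identity of the kind used in [6] and the position–momentum cross term used in [7]. The relevant potential has an unbounded Hessian, so the estimates of [6] do not apply. We introduce a correction term that absorbs the singular errors over time. The lower bound constructs oscillations that start from $\boldsymbol m_0=0$ and never decay. It draws on three classical ideas: the pendulum description of step-size resonance (see [10]), Ważewski's shooting principle [11], and dither [12].

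Section II defines the problem, and Section III rewrites RAME as an oscillator. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Notations and Problem Definition

Fix $0<q<1$ and write
$$
r=1-q,\qquad a=2-q,\qquad \delta=1-\beta\in(0,1],\qquad\text{so that }\ \nu=\frac{a+1}{2a}.
$$
Let $h(y)=h_0(y)=\mathrm{sign}(y)|y|^r$. Scalar functions act coordinatewise on vectors. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $q$.

Let $\mathcal Q_d(\mu,L)$ consist of the functions $f(\boldsymbol x)=\frac12\langle \boldsymbol x,\boldsymbol A\boldsymbol x\rangle$ on $\mathbb R^d$, where $\boldsymbol A$ is symmetric and its nonzero eigenvalues lie in $[\mu,L]$, with $\mu>0$. Up to translation, these are the least-squares problems with condition number at most $\kappa=L/\mu$.

**Definition 1.** $T^*(\kappa,d,\epsilon)$ is the least $T$ for which some constants $\alpha,\eta>0$ and $\beta\in[0,1)$ make (1), with $\xi=0$, satisfy
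$$
f(\boldsymbol x_T)\le\epsilon\Delta\qquad\text{whenever } f\in\mathcal Q_d(\mu,L)\text{ and }f(\boldsymbol x_0)\le\Delta .
$$
The parameters may depend on $\mu,L,d,\Delta,\epsilon$. By scaling, $T^*$ depends on $\mu,L,\Delta$ only through $\kappa$.

When $\xi=0$, the iterates $\boldsymbol x_t$ depend on $\alpha$ and $\eta$ only through $\eta\alpha^r$. Except in Theorem 3, we therefore take $\xi=0$ and $\alpha=1$.

## III. RAME from the Perspective of Its First Moment

### A. Eliminating the iterates

Subtracting two consecutive moment updates gives
$$
\boldsymbol m_{t+1}=(1+\beta)\boldsymbol m_t-\beta\boldsymbol m_{t-1}-\eta\boldsymbol A\,h(\boldsymbol m_t),\qquad t\ge1 .
$$
On a quadratic, the first moment thus runs a preconditioned HB method on $\|\boldsymbol m\|_a^a/a$.

Consider $f(x)=\lambda x^2/2$ in one dimension. Given $\tau>0$, define $M$ by $\lambda\eta M^{-q}=\tau^2$ and put $m_t=My_t$. Then
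$$
y_{t+1}=(1+\beta)y_t-\beta y_{t-1}-\tau^2h(y_t),\qquad y_0=0,\tag{2}
$$
$$
f(x_t)=\tfrac12\,\eta(\lambda\eta)^{a/q}\,\tau^{-2a/q}\Big(\frac{y_{t+1}-\beta y_t}{\tau}\Big)^2 .\tag{3}
$$
Conversely, every solution of (2) is a run of RAME, started at $x_0=My_1/\lambda$.

### B. On the origin of the exponent

This subsection is heuristic and is not used in the proofs. Equation (2) discretizes an oscillator with time step $\tau$, and its force is singular at $y=0$. Each sign change alters the energy by a relative amount of order $\tau^a$. Friction removes a fraction of order $\delta/\tau$ between sign changes.

If the half-period is an integer, these errors can all have the same sign. They then balance friction when $\delta\lesssim\tau^{a+1}$. To avoid this, the fastest mode must have frequency at most about $\delta^{1/(a+1)}$. The slowest mode is $\sqrt\kappa$ times slower, so it is critically damped when $\delta\asymp\kappa^{-1/2}\delta^{1/(a+1)}$. This gives $1/\delta\asymp\kappa^\nu$.

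## IV. Convergence Analysis on Quadratics

### A. The error floor

Define a loss level $\Gamma$, and a frequency $\Omega$ for curvature $\lambda$ and energy $H$, by
$$
\Gamma=d\,\eta\,(L\eta)^{a/q}\,\delta^{-\frac{2a}{q(a+1)}},\qquad
\Omega(\lambda,H)^2=\lambda\eta\Big(\frac H\eta\Big)^{-q/a}.
$$
They are related by
$$
\Omega(\lambda,H)^2=\frac\lambda L\,\delta^{\frac2{a+1}}\Big(\frac{\Gamma}{dH}\Big)^{q/a}.\tag{4}
$$

**Theorem 1.** *There are $C_0\ge1$ and $c>0$, depending only on $q$, such that the following hold for all $\eta>0$ and $\beta\in[0,1)$.*

*(i) If $f\in\mathcal Q_d(\mu,L)$ and $\delta\le\Omega\big(\mu,C_0(f(\boldsymbol x_0)+\Gamma)\big)$, then*
$$
f(\boldsymbol x_t)\le C_0\big(e^{-\delta t/64}f(\boldsymbol x_0)+\Gamma\big)\qquad\text{for all }t\ge0 .
$$

*(ii) Let $\boldsymbol A=L\boldsymbol I$. For every $\Delta>0$ and $T\ge1$, there is $\boldsymbol x_0$ with $f(\boldsymbol x_0)\le\Delta$ and $f(\boldsymbol x_T)\ge c\min\{\Delta,\Gamma\}$.*

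*Proof.* See Appendix A for (i) and Appendix C for (ii). ∎

### B. Iteration complexity

**Theorem 2.** *Let $\bar\kappa=\kappa\,(d/\epsilon)^{q/(2-q)}$. There is $\epsilon_0>0$, depending only on $q$, such that:*

*(i) $T^*\le C\bar\kappa^{\nu}\log(1/\epsilon)$ for all $d\ge1$ and $\epsilon\le1/2$.*

*(ii) $T^*\ge c\kappa^\nu$ for all $d\ge3$ and $\epsilon\le\epsilon_0$.*

*(iii) If $q\le(3-\sqrt5)/2$, then $T^*\ge c\bar\kappa^\nu$ for all $d\ge1$ and $\epsilon\le\epsilon_0$. This holds even if $\boldsymbol A$ is required to be positive definite.*

*In particular, $T^*=\Theta\big(\kappa^{(3-q)/(4-2q)}\big)$ for fixed $d\ge3$ and $\epsilon\le\epsilon_0$.*

*Proof.* See Appendix D. ∎

The values $q=1/8$ and $q=1/4$ used in [1] give $\nu=23/30$ and $\nu=11/14$. Both satisfy the condition in (iii), so for them the complexity is determined jointly in $\kappa$, $d$ and $\epsilon$, up to the factor $\log(1/\epsilon)$. The value $q=0.9$ recommended in [8] gives $\nu=21/22$.

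**Remark 1.** Restarts remove the polynomial dependence on $\epsilon$. Apply (i) repeatedly with $\epsilon=1/2$. After each stage, reset $\boldsymbol m$ to zero and multiply $\eta$ by $2^{-q/2}$, which halves $\Gamma$. Relative accuracy $\epsilon$ is then reached in $O\big((\kappa d^{q/a})^\nu\log(1/\epsilon)\big)$ iterations.

### C. The setup $\xi>0$

When $\xi>0$, RAME linearizes to HB at the minimizer and can attain Polyak's rate locally. It cannot do so globally.

**Theorem 3.** *Let $\xi>0$ and $0<\varrho<1$. Suppose that on both $\mu x^2/2$ and $Lx^2/2$, the iterates of (1) satisfy $|x_t|\le D(x_0)\varrho^t|x_0|$ for all $x_0\in\mathbb R$ and all $t$, with $D$ locally bounded. Then*
$$
\frac{\alpha\eta L}{\xi}\le C(1-\beta)^{\frac{2-q}{3-q}}
\qquad\text{and}\qquad
1-\varrho\le C\kappa^{-\frac{3-q}{4-q}} .
$$

*Proof.* See Appendix E. ∎

The exponent $(3-q)/(4-q)$ exceeds $2/3$ for every $0<q<1$.

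## V. Conclusions

The signed power in RAME keeps part of the acceleration of HB on quadratics. Resonant oscillations of the first moment limit the admissible step, and the resulting exponent is $(3-q)/(4-2q)$.

The lower bounds concern constant parameters, the last iterate and worst-case initial points. They make no claim about schedules, averaging or typical starts, and the constants are not uniform in $q$. For $q>(3-\sqrt5)/2$, our hard instance has rank two and the dependence on $d$ and $\epsilon$ is not matched. We also do not prove an upper bound matching Theorem 3.

## Appendix A: Proof of Theorem 1(i)

Let $K_\xi(y)=\int_0^yh_\xi$, and define the trapezoidal error
$$
e_\xi(y,y')=K_\xi(y')-K_\xi(y)-\tfrac12\big(h_\xi(y)+h_\xi(y')\big)(y'-y).
$$
We omit the subscript when $\xi=0$.

**Lemma 1.** *Uniformly in $\xi\ge0$,*
$$
|h_\xi(y+g)-h_\xi(y)|\le C\min\{|g|^r,\ |g||y|^{-q}\},\tag{5}
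$$
$$
|e_\xi(y,y+g)|\le C|g|^3(|y|+|g|)^{-1-q}.\tag{6}
$$

*Proof.* Differentiation gives $|h_\xi^{(i)}(y)|\le C|y|^{r-i}$ for $i=0,1,2$ and $y\ne0$. If $|y|\ge2|g|$, use the mean value theorem and the error formula of the trapezoidal rule. Otherwise, every term on the left of (5) is $O(|g|^r)$, and every term of $e_\xi$ is $O(|g|^a)$. ∎

The next lemma bounds the singular error by an increment of an explicit function.

**Lemma 2.** *Let $\Phi(y,g)=\mathrm{sign}(yg)\big(|g|^a-g^2(|y|+|g|)^{-q}\big)$, with $\Phi(y,0)=0$. Then*
$$
|\Phi(y,g)|\le|g|^a,\qquad |\Phi(y,g)-\Phi(\beta y,g)|\le\delta|g|^a,\qquad|\partial_g\Phi(y,g)|\le4|g|^r,
$$
*and, for a constant $C_1$,*
$$
|e(y,y+g)|\le C_1\big[\Phi(y+g,g)-\Phi(y,g)\big].
$$

*Proof.* As a function of $|y|$, the quantity $|\Phi|$ is concave and increases from $0$ towards $|g|^a$. This gives the first two bounds. The third follows by differentiation, since $a+2+q=4$. Finally,
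$$
\partial_y\Phi=q\,g|g|(|y|+|g|)^{-1-q}.
$$
Hence $\Phi(y+g,g)-\Phi(y,g)\ge q|g|^3(|y|+2|g|)^{-1-q}$, and (6) applies. ∎

**One-step bounds.** Write
$$
f_t=f(\boldsymbol x_t),\quad \boldsymbol g_t=\boldsymbol A\boldsymbol x_t,\quad \boldsymbol h_t=h(\boldsymbol m_t),\quad k_t=\|\boldsymbol m_t\|_a^a,\quad H_t=f_t+\eta k_t .
$$
Fix $t$, and set $H=\max\{H_t,\Gamma\}$ and $M=(H/\eta)^{1/a}$. By (4),
$$
\omega:=\Omega(L,H/d)=\delta^{\frac1{a+1}}(\Gamma/H)^{\frac q{2a}}\le1,\qquad \omega^2=d^{q/a}L\eta M^{-q}.
$$
Hölder's inequality gives $\|\boldsymbol z\|_a\le d^{q/(2a)}\|\boldsymbol z\|_2$ and $\|h(\boldsymbol z)\|_2\le d^{q/(2a)}\|\boldsymbol z\|_a^r$. Together with $\|\boldsymbol g_t\|_2^2\le2Lf_t$, these yield
$$
\|\boldsymbol m_t\|_a\le M,\quad\|\boldsymbol g_t\|_a\le\sqrt2\,\omega M,\quad\|\boldsymbol m_{t+1}\|_a\le3M,\quad\|\boldsymbol g_{t+1}-\boldsymbol g_t\|_a\le3\omega^2M.\tag{7}
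$$
Since $f_{t+1}\le2f_t+L\eta^2\|\boldsymbol h_{t+1}\|_2^2\le 11H$, we also have
$$
H_{t+1}\le20\max\{H_t,\Gamma\}.\tag{8}
$$

**The corrected energy.** Let $E_t=f_t+\frac\eta2\langle\boldsymbol g_t,\boldsymbol h_t\rangle+\frac\eta ak_t$. Because $f$ is quadratic,
$$
f_{t+1}-f_t=-\tfrac\eta2\langle\boldsymbol h_{t+1},\boldsymbol g_t+\boldsymbol g_{t+1}\rangle .
$$
It follows that
$$
E_{t+1}-E_t=\eta\sum_ie(\beta m_{t,i},m_{t+1,i})-\frac{1-\beta^a}a\,\eta k_t-\frac\eta2(1-\beta^r)\langle\boldsymbol h_t,\boldsymbol g_t\rangle .\tag{9}
$$
The middle term is at most $-\delta\eta k_t/2$. The last term is $O(\delta\omega H)$ by (7).

Put $\Phi_t=\sum_i\Phi(m_{t,i},g_{t,i})$. Since $\boldsymbol m_{t+1}=\beta\boldsymbol m_t+\boldsymbol g_t$, Lemma 2, Hölder's inequality and (7) give
$$
\begin{aligned}
\sum_ie(\beta m_{t,i},m_{t+1,i})
&\le C_1\sum_i\big[\Phi(m_{t+1,i},g_{t,i})-\Phi(\beta m_{t,i},g_{t,i})\big]\\
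&\le C_1(\Phi_{t+1}-\Phi_t)+C(\omega M)^r\omega^2M+C\delta(\omega M)^a .
\end{aligned}\tag{10}
$$

Now suppose that
$$
H_t\ge C_2\Gamma\quad\text{and}\quad\Omega(\mu,H_t)\ge\delta,\tag{11}
$$
where $C_2\ge1$ is chosen below. In particular $H=H_t$. Let $Z_t=\langle\boldsymbol x_t,\boldsymbol m_t\rangle$. Since $\boldsymbol m_t$ lies in the range of $\boldsymbol A$,
$$
Z_t^2\le\frac{2f_t}\mu\|\boldsymbol m_t\|_a^2\le\frac{2f_t\,\eta k_t}{\Omega(\mu,H_t)^2},
\qquad\text{so}\qquad \delta|Z_t|\le f_t+\tfrac12\eta k_t .
$$
Using $k_{t+1}\le2k_t+2\|\boldsymbol g_t\|_a^a$, we obtain
$$
Z_{t+1}-Z_t=-\delta Z_t+2f_t-\eta k_{t+1}\ge f_t-\tfrac52\eta k_t-C\omega^aH_t .\tag{12}
$$

Define $W_t=E_t-C_1\eta\Phi_t-\frac\delta{16}Z_t$. The bounds above, with (9), (10) and (12), show that
$$
\big|W_t-f_t-\tfrac\eta ak_t\big|\le\big(\tfrac1{16}+C\omega\big)H_t,\qquad
W_{t+1}-W_t\le-\tfrac\delta{16}H_t+C(\delta\omega+\omega^{a+1})H_t .
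$$
Both $\omega$ and $\omega^{a+1}/\delta$ are at most $C_2^{-q/(2a)}$. For $C_2$ large, (11) therefore implies
$$
H_t/4\le W_t\le2H_t,\qquad W_{t+1}\le(1-\delta/64)W_t .\tag{13}
$$

**Induction.** Take $C_0=3200C_2$. We claim that
$$
H_t\le8(1-\delta/64)^tf_0+160C_2\Gamma .
$$
This holds at $t=0$. Suppose it holds before time $t$. Then (8) gives $H_s\le C_0(f_0+\Gamma)$ for all $s\le t$, and so $\Omega(\mu,H_s)\ge\delta$.

If $H_t<C_2\Gamma$, the claim holds at $t$. Otherwise, let $s$ be the least index with $H_s,\dots,H_t\ge C_2\Gamma$. By (13),
$$
H_t\le8(1-\delta/64)^{t-s}H_s .
$$
Either $s=0$ and $H_s=f_0$, or $H_s\le20C_2\Gamma$ by (8). This proves the claim, and hence Theorem 1(i). ∎

## Appendix B: Persistent Oscillations

The lower bounds use a perturbed form of (2). For $\theta,\zeta\ge0$, let
$$
F(y,b)=h_\zeta(y)+\theta\big[h(y+b)+h(y-b)\big],\qquad U(y,b)=\int_0^yF(z,b)\,dz .
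$$
The force $F$ is odd and increasing in $y$. Consider
$$
y_{t+1}=(1+\beta)y_t-\beta y_{t-1}-\tau^2F(y_t,b_t),\qquad y_0=0,\tag{14}
$$
and write $p_t=(y_{t+1}-y_t)/\tau$.

Let $Y_*$ solve $Y''=-h(Y)$ with $Y(0)=0$ and $Y'(0)=1$. Let $P_*$ be its first positive zero.

**Lemma 3.** *There are $\gamma,\theta_0>0$ and $N_0$, depending only on $q$, with the following property. Suppose that $N\ge N_0$ is an integer and*
$$
\tau=P_*/N,\qquad\delta\le\gamma\tau^{a+1},\qquad\theta\le\theta_0,\qquad\zeta\le\theta_0\tau^q .
$$
*Let the $b_t$ be continuous functions of $p_0$ with $|b_t|\le\frac1{10}$ and $|b_{t+1}-b_t|\le\delta$. Then, for some $p_0\in(0,2]$, the solution of (14) satisfies:*

*(i) $|y_{t+1}-\beta y_t|\ge c\tau$ whenever $\mathrm{dist}(t/N,\mathbb Z)\le\frac13$.*

*(ii) If also $\delta\ge\frac\gamma2\tau^{a+1}$, then $\sum_{t=1}^T|y_t|^{-q}\le C(T+N)$ for every $T$.*

*Proof.* We compute the map that advances $N$ steps, and then trap one of its orbits. Throughout, $\gamma\le1$, and $o(1)$ denotes a quantity tending uniformly to zero as $N_0\to\infty$ and $\theta_0\to0$.

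**Step 1: coordinates.** For $Q\in[\frac14,1]$ and $|b|\le\frac1{10}$, let $Y(s;Q,b)$ solve
$$
Y''=-F(Y,b),\qquad Y(0)=0,\qquad Y'(0)=\sqrt{2Q}.
$$
On $|Y|\le\frac3{20}$, the speed $\sqrt{2(Q-U)}$ is bounded below. Outside this interval, $F$ is smooth and bounded away from zero. Hence $Y$ is unique, odd and periodic. It is concave up to its first positive zero $P(Q,b)$, and $Y(P-s)=Y(s)$.

Split the integral $P=2\int dy/\sqrt{2(Q-U)}$ at $y=\frac3{20}$. The first part has an integrand that is $C^1$ in $(Q,b)$. The second part is a transversal return time of a smooth flow. Thus $P$, $\partial_QP$ and $\partial_bP$ are continuous in $(Q,b,\theta,\zeta)$. At $\theta=\zeta=0$, scaling gives $P=P_*(2Q)^{q/(2a)}$. Put $P'=P_*q/a$, the derivative of this expression at $Q=\frac12$.

With $p_{-1}=p_0/\beta$, equation (14) reads
$$
p_t=\beta p_{t-1}-\tau F(y_t,b_t),\qquad t\ge0.
$$
Define the energy $Q_t=\frac12p_tp_{t-1}+U(y_t,b_t)$. Define a phase and a detuning by
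$$
\sigma_k=-\frac{(-1)^ky_{kN}}{\tau\sqrt{2Q_{kN}}},\qquad
V_k=\frac{P(Q_{kN},b_{kN})-P_*}{\tau^{1+r/2}} .
$$
Call the state at time $kN$ *regular* if
$$
Q_{kN}\in[\tfrac14,1],\qquad(-1)^kp_{kN}>0,\qquad|\sigma_k|\le\tfrac12,\qquad|V_k|\le\bar V.
$$
The constant $\bar V$ is fixed in Step 4 and depends only on $q$. A regular state has $Q_{kN}=\frac12+o(1)$.

In Steps 2 and 3 we start from an arbitrary regular state. Using oddness, we relabel its time as $0$ and its coordinates as $(\sigma,V)$.

**Step 2: one half-period.** Set
$$
Y_j=Y((j-\sigma)\tau;Q_0,b_0),\qquad \rho_j=\tau+\mathrm{dist}(Y_j,\{0,\pm b_0\}).
$$
The singular values $0,\pm b_0$ are crossed a bounded number of times, with speed bounded below. Therefore
$$
\sum_{j=0}^N\tau\rho_j^{-q}\le C,\qquad\sum_{j=0}^N\tau^3\rho_j^{-1-q}\le C\tau^a .\tag{15}
$$
Use Taylor's formula when $\rho_j$ exceeds a large multiple of $\tau$, and the Hölder bound in (5) otherwise. This gives
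$$
\big|\tau^{-2}(Y_{j+1}-2Y_j+Y_{j-1})+F(Y_j,b_0)\big|\le C\tau^2\rho_j^{-1-q}.
$$
Next, $|b_j-b_0|\le N\delta=O(\tau^a)$. By (5) and the inequality $|g|^r\le\tau^r+\tau^{-q}|g|$,
$$
|F(y_j,b_j)-F(Y_j,b_0)|\le C\rho_j^{-q}\big(|y_j-Y_j|+\tau^a\big)+C\tau^2\rho_j^{-1-q}.
$$
Let $D_j=|y_j-Y_j|+|p_j-(Y_{j+1}-Y_j)/\tau|$. The last two estimates imply
$$
D_j\le(1+C\tau\rho_j^{-q})D_{j-1}+C\big(\delta+\tau^{a+1}\rho_j^{-q}+\tau^3\rho_j^{-1-q}\big).
$$
Since $y_0=O(\tau)$, both $U(y_0,b_0)$ and $\tau F(y_0,b_0)$ are $O(\tau^a)$. Hence $p_0=\sqrt{2Q_0}+O(\tau^a)$ and $D_0=O(\tau^a)$. Gronwall's inequality and (15) now give
$$
D_j=O(\tau^a),\qquad0\le j\le N.\tag{16}
$$

Note that $Y_{N-j}=Y\big(\tau(j+\sigma+\tau^{r/2}V)\big)$. From (16), for each fixed $j$,
$$
y_j/\tau=j-\sigma+o(1),\qquad y_{N-j}/\tau=j+\sigma+o(1).\tag{17}
$$
From (16) and the concavity of $Y$,
$$
y_j\ge c\tau\min\{j,N-j\},\qquad0<j<N.\tag{18}
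$$
At the last step,
$$
y_N=\tau\sqrt{2Q_0}\,(\sigma+\tau^{r/2}V)+O(\tau^a),\qquad p_N=-1+o(1).\tag{19}
$$
Finally, $Y\to Y_*$ in $C^1$ on bounded intervals, by compactness and uniqueness. So $p_j=Y_*'(j\tau)+o(1)$.

**Step 3: the energy balance.** Substituting (14) into the definition of $Q_j$ gives
$$
Q_{j+1}-Q_j=e_\zeta(y_j,y_{j+1})+\theta\sum_\pm e(y_j\pm b_j,\,y_{j+1}\pm b_{j+1})-\tfrac\delta2p_j(p_j+p_{j-1})+O(\theta\delta).
$$
Sum over $0\le j<N$. By (6), (15) and (16), the terms containing $\theta$ total $O(\theta\tau^a)$. The friction terms total $-(\delta/\tau)(J+o(1))$, where $J=\int_0^{P_*}(Y_*')^2$.

For the first term, (6) and (18) give the summable bound
$$
\tau^{-a}|e_\zeta(y_j,y_{j+1})|\le C(1+\min\{j,N-j\})^{-1-q}.
$$
Moreover, $\tau^{-a}e_\zeta(\tau y,\tau y')=e_{\zeta\tau^{-q}}(y,y')=e(y,y')+o(1)$ on bounded sets. Using (17) and the antisymmetry of $e$, we obtain
$$
Q_N-Q_0=\tau^a\big(G(\sigma)-J\delta\tau^{-a-1}+o(1)\big),\tag{20}
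$$
where
$$
G(\sigma)=S(\sigma)-S(-\sigma),\qquad S(\sigma)=\sum_{j\ge0}e(j-\sigma,\,j+1-\sigma).
$$
On $|\sigma|\le\frac12$, the term $j=0$ of $S$ is $h(\sigma)/2$ plus a Lipschitz function. The terms with $j\ge1$ have derivatives $O(j^{-2-q})$. Hence
$$
G(\sigma)=h(\sigma)+O(|\sigma|).\tag{21}
$$

Put $\varphi(\sigma)=P'\big(G(\sigma)-J\delta\tau^{-a-1}\big)$. Combine (19) and (20) with $\partial_QP=P'+o(1)$, $\partial_bP=o(1)$ and $b_N-b_0=O(\tau^a)$. The next state then has coordinates
$$
\sigma^+=\sigma+\tau^{r/2}\big(V+o(1)\big),\qquad V^+=V+\tau^{r/2}\big(\varphi(\sigma)+o(1)\big).\tag{22}
$$
It also satisfies the first two conditions of regularity.

**Step 4: trapping an orbit.** Since $r<1$, (21) lets us fix $\ell\in(0,\frac12]$ with $G/h\in[\frac12,2]$ on $0<|\sigma|\le\ell$. Fix $\gamma$ with $J\gamma\le h(\ell/4)/4$.

Under the hypothesis of (ii), take $\ell_0=0$ and $\ell_1\in(0,\ell/4)$ with $2h(\ell_1)\le J\gamma/4$. Otherwise, take $\ell_0=-\ell$ and $\ell_1=-\ell/4$. In both cases $|\varphi|\le C$, and there is $\varphi_0>0$, depending only on $q$, with
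$$
\varphi\le-\varphi_0\ \text{ on }[\ell_0,\ell_1],\qquad\varphi\ge\varphi_0\ \text{ on }[\ell/4,\ell].
$$
Let $\sigma_-=(\ell_0+\ell_1)/2$ and $\sigma_+=\ell/2$. For a large constant $\Lambda$, define
$$
v_+(\sigma)=\sqrt{\varphi_0/\Lambda}\,\big(e^{\Lambda(\sigma_+-\sigma)}-1\big),\qquad
v_-(\sigma)=\sqrt{\varphi_0/\Lambda}\,\big(1-e^{\Lambda(\sigma-\sigma_-)}\big).
$$
Since $\sigma_-<\sigma_+$, the arithmetic–geometric mean inequality gives $v_-<v_+$. Let
$$
\mathcal B=\{(\sigma,V):\ \ell_0\le\sigma\le\ell,\ \ v_-(\sigma)\le V\le v_+(\sigma)\}.
$$

With $\chi=e^{\Lambda(\sigma_+-\sigma)}$, we have $\varphi-v_+v_+'=\varphi+\varphi_0\chi(\chi-1)$. For $\sigma\ge\ell/4$, this is at least $\frac34\varphi_0$, because $\chi(\chi-1)\ge-\frac14$. For $\sigma\le\ell/4$, the same bound holds once $\Lambda$ is large. In the same way, $\varphi-v_-v_-'\le-\frac34\varphi_0$ on $[\ell_0,\ell]$.

Fix such a $\Lambda$, and let $\bar V$ bound $|V|$ on $\mathcal B$ in both cases. Now take $N_0$ large and $\theta_0$ small. Then (22) has two consequences.

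* Points on the upper boundary of $\mathcal B$ are mapped strictly above the graph of $v_+$. Points on the lower boundary are mapped strictly below the graph of $v_-$.
* Every point of $\mathcal B$ has $\ell_0+c\tau^{r/2}\le\sigma^+\le\ell$. This is because, in $\mathcal B$, we have $V\ge c$ near $\sigma=\ell_0$ and $V\le-c$ near $\sigma=\ell$.

At the true initial time, $\sigma_0=0$ and $Q_0=p_0^2/(2\beta)$. As $Q_0$ runs over $[\frac14,1]$, the detuning $V_0$ passes from below $v_-(0)$ to above $v_+(0)$. So there is a compact interval $I_0\subset(0,2]$ of values of $p_0$ on which $(\sigma_0,V_0)$ traces a path in $\mathcal B$ joining its lower and upper boundaries.

Suppose $I_k$ has this property for $(\sigma_k,V_k)$, with all states regular. On $I_k$, consider the continuous function
$$
\frac{V_{k+1}-v_-(\sigma_{k+1})}{v_+(\sigma_{k+1})-v_-(\sigma_{k+1})}.
$$
It is negative at one endpoint and exceeds $1$ at the other. On some compact subinterval $I_{k+1}$, it stays in $[0,1]$ and takes the values $0$ and $1$ at the endpoints. This continues the induction. For $p_0\in\bigcap_kI_k$, every state is regular and lies in $\mathcal B$.

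**Step 5: conclusions.** For $t=kN+j$ with $0\le j\le N$, Step 2 gives
$$
(y_{t+1}-\beta y_t)/\tau=(-1)^kY_*'(j\tau)+o(1).
$$
On $[0,P_*]$, the derivative $Y_*'$ vanishes only at $P_*/2$. This proves (i).

For (ii), we have $\sigma_k\ge c\tau^{r/2}$ for $k\ge1$, so $|y_{kN}|\ge c\tau^{1+r/2}$. Since $q(1+r/2)\le1$, this gives $|y_{kN}|^{-q}\le CN$. By (18), the other terms of each half-period also sum to at most $CN$. ∎

Let $\delta_0=\gamma(P_*/N_0)^{a+1}$. We may assume $N_0\ge4$ and $\delta_0<1$. For $\delta\le\delta_0$, let $N(\delta)$ be the largest $N$ allowed in Lemma 3. It satisfies the hypothesis of (ii), and $N(\delta)\asymp\delta^{-1/(a+1)}$. For larger $\delta$ we use a cycle of period two.

**Lemma 4.** *There are $\theta_1>0$ and $t_0$, depending only on $q$, with the following property. Let $\delta\ge\delta_0$, $\tau=1$, $\zeta=0$ and $\theta\le\theta_1$. Then there is $y_1$ with $|y_1|\le C$ such that, for every sequence $|b_t|\le\frac1{10}$, the solution of (14) satisfies $|y_t|\ge c$ for all $t\ge t_0$.*

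*Proof.* For $\theta=0$, one step followed by a change of sign is the odd map
$$
\Psi(y',y)=\big(-y,\ h(y)-(1+\beta)y+\beta y'\big).
$$
It fixes $(-y_*,y_*)$, where $y_*^{-q}=2(1+\beta)$. The Jacobian there has determinant $\beta$ and trace $(2r-1)(1+\beta)$, so this fixed point is attracting.

We claim that its basin contains a point $(0,y_1)$. For $\beta=0$, take $y_1=y_*$. For $\beta>0$, the map $\Psi$ is a homeomorphism that multiplies areas by $\beta$. The basin is open, connected and mapped onto itself, so it has infinite area.

Suppose the basin avoided both axes. It would then lie in the quadrant $y'<0<y$. Invariance would force $h(y)>y$, hence $y<1$. Every point of the basin is an image of another, so also $|y'|<1$. This contradicts infinite area. The basin therefore meets an axis. Since $\Psi(y',0)=(0,\beta y')$, the claim follows.

In a suitable norm, a small closed ball around the fixed point avoids the axes and is mapped into its own interior. The orbit of $(0,y_1)$ enters that interior in finite time. Both facts persist under small changes of $\beta$, and under errors at each step that are uniformly small on a fixed compact set. The $\theta$-terms in (14) are such errors. Compactness of $[0,1-\delta_0]$ makes all constants uniform. ∎

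## Appendix C: Proof of Theorem 1(ii)

Let $\Gamma_1=\eta(L\eta)^{a/q}$ and $B=\min\{\Delta,\Gamma\}/d$. It suffices to find a scalar run on $Lx^2/2$ with $f(x_0)\le B$ and $f(x_T)\ge cB$, and to copy it into all coordinates.

Let $N=\lfloor c_1(B/\Gamma_1)^{q/(2a)}\rfloor$. Since $B\le\Gamma/d$, we have $N\le c_1\delta^{-1/(a+1)}$.

Suppose first that $N\ge N_0$. For a small constant $c_1$, Lemma 3 applies with $\theta=\zeta=0$ and $b_t=0$ to both $N$ and $2N$. By (3), both runs have $f(x_0)\le B$. At least one of $T/N$ and $T/(2N)$ lies within $\frac13$ of an integer. For the corresponding run, Lemma 3(i) and (3) give $f(x_T)\ge cB$.

Suppose now that $N<N_0$, so that $B\le C\Gamma_1$. Take $\tau=1$ and $y_t=(-1)^tz_t$ with $z_t\ge0$. Equation (2) becomes
$$
z_t=\big(z_{t+1}+(1+\beta)z_t+\beta z_{t-1}\big)^{1/r},\qquad1\le t\le T .
$$
Set $z_0=0$ and $z_{T+1}=R:=\min\{4^{-1/q},(B/\Gamma_1)^{1/2}\}$. Because $(4R)^{1/r}\le R$, the right side maps $[0,R]^T$ into itself. Brouwer's theorem provides a solution. It has $|y_1|\le R$ and $|y_{T+1}-\beta y_T|\ge R$, so (3) gives both required bounds. ∎

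## Appendix D: Proof of Theorem 2

**Part (i).** Take $\delta=c_2\bar\kappa^{-\nu}$, and choose $\eta$ so that $\Gamma=\epsilon\Delta/(2C_0)$. By (4),
$$
\Omega\big(\mu,C_0(\Delta+\Gamma)\big)^2\ge c\,\delta^{2/(a+1)}/\bar\kappa .
$$
Since $2-\frac2{a+1}=\frac1\nu$, the right side is at least $\delta^2$ for small $c_2$. Theorem 1(i) then gives $f(\boldsymbol x_t)\le\epsilon\Delta$ for all $t\ge64\delta^{-1}\log(2C_0/\epsilon)$.

**Part (iii).** Suppose that $(\eta,\beta,T)$ meets Definition 1, with $\epsilon\le\epsilon_0<\frac18$. For small $\epsilon_0$, Theorem 1(ii) and (4) force
$$
\Gamma\le C\epsilon\Delta,\qquad\Omega(\mu,\Delta)^2\le C\delta^{2/(a+1)}/\bar\kappa .\tag{23}
$$
Let $z_0=\sqrt{\Delta/(2\mu)}$. Take $\boldsymbol A=\mu\boldsymbol I$ and $\boldsymbol x_0=(2z_0,0,\dots,0)$. The first coordinate must fall below $z_0$ by time $T$. Until it does, its moment lies between $0$ and $2\mu z_0\min\{T,1/\delta\}$. Hence
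$$
T\min\{T,1/\delta\}^r\ge\frac{c\,z_0^q}{\eta\mu^r}\asymp\Omega(\mu,\Delta)^{-a}.\tag{24}
$$
Together with (23), this gives
$$
T\ge c\max\Big\{\bar\kappa^{1/2}\delta^{-\frac1{a+1}},\ \ \bar\kappa^{a/2}\delta^{\frac{a^2-a-1}{a+1}}\Big\}.\tag{25}
$$
Both entries equal $\bar\kappa^\nu$ at $\delta=\bar\kappa^{-\nu}$. The first decreases in $\delta$. The second is nondecreasing when $a^2\ge a+1$, that is, when $q\le(3-\sqrt5)/2$. This proves (iii), using only positive definite matrices.

**Part (ii).** Estimates (23)–(25) hold for every $q$. The first entry of (25) settles the case $\delta\le\kappa^{-\nu}$, so assume $\delta>\kappa^{-\nu}$. Since $T\ge1$, we may also assume that $\kappa$ is large. We use a fast oscillation to keep the learning rates $|m_i|^{-q}$ small along a slow direction.

Fix $\vartheta\in(0,1]$ with $\theta:=\vartheta^a\le\min\{\theta_0,\theta_1\}$. Define the orthogonal vectors
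$$
\boldsymbol v=(1,\vartheta,-\vartheta),\qquad\boldsymbol u=(0,1,1),
$$
padded with zeros when $d>3$. Let
$$
\boldsymbol A=\lambda\boldsymbol v\boldsymbol v^\top+\tfrac\mu2\boldsymbol u\boldsymbol u^\top,\qquad\lambda=L/\|\boldsymbol v\|_2^2\in[L/3,L].
$$
Its nonzero eigenvalues are $L$ and $\mu$.

Take $\tau=P_*/N(\delta)$ if $\delta\le\delta_0$, and $\tau=1$ otherwise. Define $M$ by $\lambda\eta M^{-q}=\tau^2$. Since $\tau\asymp\delta^{1/(a+1)}$,
$$
T_1:=\frac{\delta M^q}{\eta\mu}\asymp\kappa\,\delta^{r/(a+1)}\ge\kappa^\nu .
$$
It remains to show that $T\ge cT_1$. Let $\bar b=\mu z_0/(\delta\vartheta M)$. If $\bar b>\frac1{10}$, then (24) gives
$$
T\ge \frac{c\,\delta\,(\mu z_0/\delta)^q}{\eta\mu}\ge cT_1 .
$$
So assume $\bar b\le\frac1{10}$.

Write $\boldsymbol m_t=M(y_t\boldsymbol v+\vartheta b_t\boldsymbol u)$ and $z_t=\langle\boldsymbol u,\boldsymbol x_t\rangle/2$, starting from the value $z_0$ above. Since $\langle\boldsymbol v,h(\boldsymbol m_t)\rangle=M^rF(y_t,b_t)$ with $\zeta=0$, the sequence $y_t$ obeys (14). The other two variables obey
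$$
b_{t+1}=\beta b_t+\delta\bar b\,\frac{z_t}{z_0},\qquad
z_{t+1}=z_t-\tfrac\eta2(\vartheta M)^r\big[h(y_{t+1}+b_{t+1})-h(y_{t+1}-b_{t+1})\big],
$$
with $b_0=0$. The value $y_1=\lambda\langle\boldsymbol v,\boldsymbol x_0\rangle/M$ is free.

Temporarily replace $z_t/z_0$ in the first equation by its projection onto $[0,1]$. Then $0\le b_t\le\bar b$ and $|b_{t+1}-b_t|\le\delta$. Each $b_t$ is continuous in $y_1$, and $z_t$ is nonincreasing.

Choose $y_1$ by Lemma 3 if $\delta\le\delta_0$, and by Lemma 4 otherwise. Then $|y_1|\le C\tau$. By (23), for small $\epsilon_0$,
$$
f(\boldsymbol x_0)=\frac{M^2y_1^2}{2\lambda}+\mu z_0^2\le C\Gamma+\frac\Delta2\le\Delta .
$$
By (5), each step lowers $z$ by at most
$$
z_{t-1}-z_t\le Cz_0\min\Big\{\frac{|y_t|^{-q}}{T_1},\ \ \delta^{-r}\Omega(\mu,\Delta)^a\Big\}.
$$

* If $\delta\le\delta_0$, sum the first entry using Lemma 3(ii). Here $N(\delta)\le C\kappa^{1/(2a)}=C\kappa^{\nu-1/2}$.
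* If $\delta>\delta_0$, use the second entry for $t<t_0$. It is $O(\kappa^{-a/2})$ by (23). For $t\ge t_0$, use the first entry and Lemma 4.

In both cases,
$$
z_0-z_T\le Cz_0\big(T/T_1+\kappa^{-1/2}\big).
$$
If $T/T_1$ were below a small constant, we would have $z_t\in[z_0/2,z_0]$ for all $t\le T$. The projection would then be inactive, and the sequence would be a true run of RAME. It would satisfy
$$
f(\boldsymbol x_T)\ge\mu z_0^2/4=\Delta/8>\epsilon\Delta,
$$
a contradiction. Hence $T\ge cT_1\ge c\kappa^\nu$. ∎

## Appendix E: Proof of Theorem 3

Let $w=\alpha\eta L/\xi$. Divide the assumed bound by $|x_0|$ and let $x_0\to0$ at fixed $t$. This shows that HB with step $\alpha\eta/\xi$ and zero initial momentum decays as $\varrho^t$ on both quadratics.

That initial condition excites every nonzero characteristic root, because $1$ is not a root. So, for $w'\in\{w,w/\kappa\}$, both roots of
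$$
z^2-(1+\beta-w')z+\beta
$$
have modulus at most $\varrho$. It follows that $w<4$ and $\beta\le\varrho^2$, and hence $\delta\ge1-\varrho$. The polynomial is also nonnegative at $z=\varrho$, which gives
$$
w/\kappa\ge(1-\varrho)(1-\beta/\varrho)\ge(1-\varrho)\delta/2 .\tag{26}
$$

If $\delta>\delta_0$, the bound $w\le C\delta^{a/(a+1)}$ follows from $w<4$. Otherwise, take $\tau=P_*/N(\delta)$ and define $M$ by $\alpha\eta LM^{-q}=\tau^2$. On $Lx^2/2$, the sequence $y_t=m_t/M$ obeys (14) with $\theta=0$ and $\zeta=\tau^2/w$.

If $w\ge\tau^a/\theta_0$, Lemma 3(i) gives a run in which
$$
x_t=\frac{M(y_{t+1}-\beta y_t)}{\alpha L}
$$
does not tend to zero, contrary to the hypothesis. So $w\le C\delta^{a/(a+1)}$ in all cases, which is the first assertion.

Inserting this in (26) gives $(1-\varrho)\delta^{1/(a+1)}\le C/\kappa$. Since $\delta\ge1-\varrho$, we conclude that $1-\varrho\le C\kappa^{-(a+1)/(a+2)}$. ∎
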